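# Non-Local Extremum Seeking Washes Out Fine Ripples If and Only If the Dimension Is at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking with a spherical dither follows the gradient of the objective function averaged over a ball. This average is meant to wash out small-scale ripples, and we determine how well it does so. We add an arbitrary ripple of amplitude at most $M$ and wavelengths at most $2\pi w$, and we measure the set of initial states from which the averaged gradient flow misses its target. Below an explicit amplitude threshold, this set is empty. Above the threshold, its largest possible volume has the exact order $w^{\max\{n-3,0\}}$ as $w\to0$. This holds for every smooth objective whose average has no critical point in the search region. Fine ripples of large amplitude are therefore harmless for most initial states precisely in dimension $n\ge4$. In the plane the failure is more severe: a single pattern, covering an arbitrarily small fraction of the area, immobilizes the seeker for every initial state and every objective of small slope. No such sparse pattern exists for $n\geq3$.

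## 1 Introduction

A dither of large amplitude can carry an extremum seeking system past local extrema. For scalar problems, this effect is analyzed in [2], [3]. For planar source seeking, Suttner and Krstić [4] explained it by the divergence theorem: a sensor moving on a circle measures the gradient of the average over the enclosed disk. Suttner, Ebenbauer and Dashkovskiy [1] constructed a dither that does the same for balls in any dimension $n\ge2$. The identity behind these methods is also standard in derivative-free optimization [5]. More recently, Williams [6] obtained other smoothing kernels from quasi-periodic dithers.

The stability theorems in [1] and [6] assume that the smoothing has succeeded, in the sense that no undesired critical point is left. Remark 2 of [1] points out that there is no general guarantee for this. In Example 1 of [1], the disappearance of a sinusoidal perturbation is attributed to its period being shorter than the diameter of the disk. For a different method, directional Gaussian smoothing, Tran, Du and Zhang [7] prove convergence under high-frequency perturbations, with an error that scales with the wavelength. To our knowledge, the corresponding question for the ball has not been asked. *Is every bounded ripple of sufficiently short wavelength washed out, at least for most initial states?*

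We show that the answer depends on the dimension. We find the amplitude at which ripples begin to trap solutions and, above it, the exact order of the largest trapped volume. This volume tends to zero with the wavelength for $n\ge4$. It does not for $n=2$ and $n=3$, the two dimensions of source seeking.

The proofs use three ideas from analysis. The upper bound integrates a Sobolev norm along the flow, in the spirit of Aizenman [8] and of Crippa and De Lellis [9]. The lower bound combines random signs with truncation, a device familiar from de Leeuw, Kahane and Katznelson [10]. The planar pattern is a Venetian blind construction. It is close to the work of Chang and Csörnyei [11], who move a circle with two short arcs removed through arbitrarily small area.

Section 2 states the problem and explains the exponent. Section 3 contains the results, and Section 4 applies them to a signal from [1]. The proofs are in the appendices.

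## 2 Problem statement and underlying idea

Let $n\ge2$, let $\mathbb B$ be the closed unit ball in $\mathbb R^n$, and fix a radius $a>0$. For a smooth function $f$, the ball average and its gradient are

$$\bar f_a(x)=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}f(x+a\xi)\,d\xi,\qquad \nabla\bar f_a(x)=\frac1{a\operatorname{vol}\mathbb B}\int_{\partial\mathbb B}f(x+as)\,s\,ds. \tag{1}$$

Suppose that the measured objective is $J+p$, where $J$ is a smooth trend and $p$ is a ripple. Up to a constant rescaling of time, the averaged system of the method in [1] is

$$\dot x=\nabla\bar J_a(x)+\nabla\bar p_a(x). \tag{2}$$

Let $\mathcal R(M,w)$ be the set of smooth $p\colon\mathbb R^n\to[-M,M]$ whose Fourier transform, as a tempered distribution, vanishes on $\{|\xi|<1/w\}$.

The *values* of these ripples are washed out in every dimension. Let $\beta$ be the normalized indicator function of $a\mathbb B$. Let $\rho$ be a Schwartz function of integral one with $\hat\rho$ supported in the open unit ball, and put $\rho_w=w^{-n}\rho(\cdot/w)$. Then $p*\rho_w=0$. Since $\beta$ has bounded variation,

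$$\|\bar p_a\|_\infty\le M\|\beta-\beta*\rho_w\|_1\le CMw/a. \tag{3}$$

For the *gradient*, (1) only gives

$$|\nabla\bar p_a|\le\frac{\mu_nM}a,\qquad \mu_n:=\frac1{\operatorname{vol}\mathbb B}\int_{\partial\mathbb B}|s_1|\,ds. \tag{4}$$

For instance, $\mu_2=4/\pi$, $\mu_3=3/2$ and $\mu_4=16/(3\pi)$.

The following heuristic count motivates the results. A bounded ripple has a bounded budget $\int p^2$ on the search region. A spherical shell of radius $a$ and thickness $r$ can create a trap of size $r$ at its center, at a cost of order $r$. Using traps of size $w$ alone, one would expect to capture a volume of order $w^{-1}w^{n-1}=w^{n-2}$.

There is a cheaper device. A weak ripple on a cylinder of radius $a$ around a flow line creates a *gutter* along that line. A gutter of width $w$ costs only $w^2$, and it can halve the distance of nearby solutions from the line. Successive gutters of widths $w,w/2,w/4,\dots$ then lead into a trap of negligible cost. The budget pays for $w^{-2}$ such funnels, which capture a volume of order $w^{n-3}$. The difficulty is to superpose so many of them while keeping $|p|\le M$.

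## 3 Main results

**Assumption 1.** There are $y_0<y_*$ such that $\{\bar J_a\ge y_0\}$ is compact, the set $K:=\{y_0\le\bar J_a\le y_*\}$ is nonempty, and $\sigma:=\min_K|\nabla\bar J_a|>0$.

This is Assumption 1 of [1] for the trend, with the upper level included. We call $x_0\in K$ *lost* if the forward solution of (2) from $x_0$ never reaches $\{\bar J_a\ge y_*\}$. Let $\mathcal L(p)$ be the set of lost states, and put

$$\Lambda(M,w):=\sup\{\operatorname{vol}\mathcal L(p):p\in\mathcal R(M,w)\}.$$

The function $\bar J_a+\bar p_a$ is nondecreasing along (2). By (3), a solution that reaches the level $y_*$ therefore stays above $y_*-CMw/a$ afterwards.

**Proposition 1.** *Suppose that Assumption 1 holds and $n\ge3$. There is $C>0$ such that, for every smooth $p$ and every $f\in L^2(\mathbb R^n)$ that equals $p$ on $K+a\mathbb B$,*

$$\operatorname{vol}\mathcal L(p)\le C\int_{\mathbb R^n}(1+|\xi|)^{3-n}|\hat f(\xi)|^2\,d\xi. \tag{5}$$

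*In particular, $\operatorname{vol}\mathcal L(p)\le C'\int_{K+a\mathbb B}p^2$.*

The next theorem answers the question from the introduction.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $M>0$.*

*(a) If $\mu_nM<a\sigma$, then $\mathcal L(p)=\emptyset$ for every smooth $p$ with $|p|\le M$.*

*(b) If $\mu_nM>a\sigma$, then there are $c,C>0$ such that, for all sufficiently small $w>0$,*

$$c\,w^{\max\{n-3,0\}}\le\Lambda(M,w)\le C\,w^{\max\{n-3,0\}}. \tag{6}$$

Part (a) follows from (4), because $\frac d{dt}\bar J_a\ge\sigma(\sigma-\mu_nM/a)>0$ on $K$. Proposition 1 and the upper bound in (6) are proved in Appendix A. The lower bound is proved in Appendix B.

By Proposition 1, a bounded perturbation with support of small volume traps few states if $n\ge3$. In the plane it can trap all of them, and it need not be adapted to the objective.

**Theorem 2.** *Let $n=2$ and $a,M,\varepsilon>0$. There is a smooth doubly periodic function $p$ with $|p|\le M$ and the following properties.*

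*(a) The support of $p$ covers at most the fraction $\varepsilon$ of a period cell, and $p$ minus its mean belongs to $\mathcal R(M,\varepsilon)$.*

*(b) Let $x_0\in\mathbb R^2$, and let $J$ be any smooth function with $|\nabla\bar J_a|\le M/(13a)$ on $x_0+\varepsilon\mathbb B$. Then the solution of (2) from $x_0$ remains in $x_0+\varepsilon\mathbb B$ for all $t\ge0$.*

The proof is in Appendix C. By (4), the constant $1/13$ cannot be replaced by a number larger than $4/\pi$.

**Remark 1.** The traps also hold the closed-loop system of [1]. In the absence of measurement noise, Proposition 1 of [1] says the following. Fix a compact set, a time horizon, and a sufficiently large bound on the filter state. As the dither parameters $\omega$ and $k$ tend to infinity, the center of the spherical motion converges uniformly to those averaged solutions that stay in the compact set. The convergence is uniform in the initial time, and the bound on the filter state is preserved.

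In both of our constructions, the trapped solutions enter a compact forward invariant set that the time-one flow maps into its interior. We can therefore apply this approximation on consecutive time intervals. For each fixed ripple and all large $\omega$ and $k$, the center stays near that set forever.

**Remark 2.** The cause of the losses is the sharp edge of the ball. If $\beta$ is replaced by a kernel $\varphi\in W^{1,1}(\mathbb R^n)$, the argument for (3) gives

$$\|\nabla(\varphi*p)\|_\infty\le M\|\nabla\varphi-\nabla\varphi*\rho_w\|_1\to0\qquad(w\to0).$$

Under Assumption 1 for $\varphi*J$, no state is then lost for small $w$, in any dimension. This applies to the product of semicircle kernels in [6]. It also applies to a mixture of balls whose radius is uniformly distributed on an interval $[a_1,a_2]\subset(0,\infty)$.

## 4 Example

Take the trend $J(x)=1/(1+|x|^2)$, the radius $a=2/5$ and the amplitude $M=1/10$ from Example 1 of [1], now in any dimension. By (1), $\bar J_a$ is radial with negative radial derivative away from the origin. So Assumption 1 holds with $K=\{1\le|x|\le3\}$.

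For $|x|>a$ we have $|\nabla\bar J_a(x)|\le2(|x|-a)^{-3}$, and hence $\sigma<0.12$. Since $\mu_n\ge1$, we also have $\mu_nM/a\ge1/4$. Theorem 1(b) thus applies. The worst-case lost volume has order $1$ for $n=2,3$, order $w$ for $n=4$, and order $w^2$ for $n=5$.

For $n=2$, we have $M/(13a)=1/52$. With $\varepsilon=1/20$, the pattern of Theorem 2 keeps every solution that starts in $|x|\ge5.2$ within distance $1/20$ of its initial state.

## 5 Conclusions and outlook

Above the amplitude threshold, a short wavelength alone does not protect spherical extremum seeking in two or three dimensions. In dimension four and higher, it protects all but a volume of order $w^{n-3}$ of the initial states. These are worst-case statements, and the ripples that attain them are specially designed. Remark 2 gives a further reason to study the time-varying radius suggested in [1].

We have not treated the borderline amplitude $\mu_nM=a\sigma$ or optimized the constant in Theorem 2. It also remains open whether fine ripples in dimension three can trap almost all initial states.

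## A Proof of Proposition 1 and of the upper bound

In all appendices we scale to $a=1$ and write $\bar f=\beta*f$ and $F=\nabla\bar J$. We use the classical Bessel asymptotics for the Fourier transform of the ball [12, Chapter VIII]. For $|\xi|\ge1$,

$$\hat\beta(\xi)=2\operatorname{Re}\big(e^{i|\xi|}B(|\xi|)\big),\qquad B(s)=B_0s^{-(n+1)/2}+B_1(s), \tag{7}$$

where $B_0\ne0$ and $|B_1^{(l)}(s)|\le C_l\,s^{-(n+3)/2-l}$ for all $l\geq0$.

*Proof of Proposition 1.* Put

$$G=\nabla\bar p,\qquad T=\frac{2(y_*-y_0)}{\sigma^2},\qquad c_1=\frac{\sigma}{4(\sigma+\max_K|F|)}.$$

Let $x_0$ be lost and suppose that $|G(x_0)|\le\sigma/4$. As long as $\int_0^t|DG(x(s))|\,ds\le c_1$, a continuity argument shows that $x(t)\in K$, $|G(x(t))|\le\sigma/2$ and $\frac d{dt}\bar J\ge\sigma^2/2$. Since $x_0$ is lost, the integral reaches $c_1$ at a first time $t_*\le T$. By the Cauchy–Schwarz inequality,

$$\int_0^{t_*}|DG(x(t))|^2\,dt\ge c_1^2/T.$$

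For $t\le t_*$, Liouville's formula bounds the Jacobian determinant of the flow from below by $\exp(-T\max_K|\operatorname{div}F|-nc_1)$. Integrate the last display over these $x_0$, and substitute $x=x(t)$ for each fixed $t$. This bounds their volume by $C\int_K|DG|^2$. Chebyshev's inequality handles the states with $|G(x_0)|>\sigma/4$. Hence

$$\operatorname{vol}\mathcal L(p)\le C\int_K\big(|G|^2+|DG|^2\big).$$

We have $\bar p=\bar f$ on $K$, and $\partial K$ is a null set. Now (5) follows from (7) and Plancherel's theorem. For the last assertion, take $f=p\,1_{K+\mathbb B}$. ∎

*Proof of the upper bound in (6).* For $n\le3$, use $\Lambda\le\operatorname{vol}K$. Let $n\ge4$ and $p\in\mathcal R(M,w)$. Fix $\zeta\in C_c^\infty$ equal to one on $K+\mathbb B$. A smooth frequency cutoff gives $\zeta=\zeta_1+\zeta_2$, where $\hat\zeta_1$ is supported in $|\xi|\le1/(2w)$, $\|\zeta_1\|_2\le C$ and $\|\zeta_2\|_2\le Cw^n$. The Fourier transform of $\zeta_1p$ vanishes on $|\xi|<1/(2w)$. So (5) with $f=\zeta p$ yields $\operatorname{vol}\mathcal L(p)\le CM^2w^{n-3}$. ∎

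## B Proof of the lower bound

Choose a level of $\bar J$ in $(y_0,y_*)$ on which the minimum $\sigma_0$ of $|F|$ is less than $\mu_nM$. Take a minimizer as the origin, and rotate so that $F(0)=\sigma_0e_1$. The Lagrange condition says that $DF(0)F(0)$ is parallel to $F(0)$. Hence the flow line of $F$ has zero curvature at the origin.

Fix $M_1<M$ with $\sigma_0<\mu_nM_1$, and put $\eta=(M-M_1)/3$. We construct a trap, then a single gutter, and then a bounded superposition of gutters.

### B.1 A trap

**Lemma 1.** *There are $R>1$, $\kappa>0$ and, for all small $r>0$, a smooth function $Q_r$ with $|Q_r|\le M_1$, supported in $\{||x|-1|\le r\}$, such that:*

*(i) $\nabla\bar Q_r(x)=0$ if $Rr/2\le|x|\le\kappa$ and $\big|x/|x|+e_1\big|\le\kappa$.*

*(ii) If a vector field is within $\kappa$ of $\sigma_0e_1+\nabla\bar Q_r$ on $2Rr\mathbb B$, then its solutions starting within $\kappa r$ of $-Rre_1$ never leave $2Rr\mathbb B$.*

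*Proof.* Choose a smooth odd function $\varsigma$ that vanishes on an interval $[-\kappa_0,\kappa_0]$, takes values in $[0,1]$ on $[0,1]$, and satisfies

$$\mu':=\frac1{\operatorname{vol}\mathbb B}\int_{\partial\mathbb B}\varsigma(s_1)s_1\,ds>\frac{\sigma_0}{M_1}.$$

Choose a smooth $\varphi\colon\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\varphi(0)=\sigma_0/(\mu'M_1)$, $\varphi'(0)>0$, and $\varphi<\varphi(0)$ on the negative axis. Define

$$Q_r(x)=-M_1\,\varsigma\Big(\frac{x_1}{|x|}\Big)\,\varphi\Big(\frac{|x|-1}{r\,x_1/|x|}\Big).$$

Let $R=13/\kappa_0$, and let $\kappa$ and $r$ be small. Suppose that $x$ is as in (i) and $x+s\in\operatorname{supp}Q_r$ for some unit vector $s$. Then $|s_1|\ge\kappa_0/2$, and so

$$\big||x+s|^2-1\big|\ge(\kappa_0-3\kappa)|x|>3r.$$

This contradicts the support condition. Hence (i) follows from (1).

As $r\to0$, the field $\sigma_0e_1+\nabla\bar Q_r(r\zeta)$ converges, locally uniformly in $\zeta$, to

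$$H(\zeta)=\sigma_0e_1-\frac{M_1}{\operatorname{vol}\mathbb B}\int_{\partial\mathbb B}\varsigma(s_1)\,\varphi\Big(\frac{\zeta\cdot s}{s_1}\Big)\,s\,ds.$$

On the first coordinate axis, $H=(\sigma_0-\mu'M_1\varphi(\zeta_1))e_1$. So the solution of $\dot\zeta=H(\zeta)$ from $-Re_1$ runs along this axis and converges to $0$. The matrix $DH(0)$ is a negative multiple of $\int(\varsigma(s_1)/s_1)ss^\top ds$ and is negative definite. The solution therefore enters a small ball on whose boundary $H$ points strictly inward. Both facts persist under small uniform perturbations of the field and of the initial state. After decreasing $\kappa$, this gives (ii). ∎

### B.2 A gutter

For $z\in\mathbb R^{n-1}$, let $\gamma_z(t)$ be the unit-speed flow line of $F$ with $\gamma_z(0)=(0,z)$. In this appendix, $t$ denotes arc length. Fix $\delta>0$, small in terms of $F$, $R$ and $\kappa$. On $|t|,|z|\le3\delta$, the map $(t,z)\mapsto\gamma_z(t)$ is a diffeomorphism into the interior of $K$. Its derivative is $I+O(\delta)$, and $\ddot\gamma_z=O(\delta)$.

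For $j\ge0$, put

$$w_j=2^{-j}w,\qquad T_j=\delta(1-2^{-\alpha})2^{-\alpha j},\qquad \alpha=\frac1{20n+24}.$$

Divide $[0,\delta)$ into consecutive intervals $I_j$ of length $T_j$. Let $\chi_j$ be rescaled copies of one smooth bump with values in $[0,1]$, supported in the middle half of $I_j$, with $\int\chi_j=T_j/4$.

Fix a radial Schwartz function $\psi\ne0$ such that $\hat\psi\ge0$ is supported in $2\le|\xi|\le3$. Put $\psi_j=w_j^{-n}\psi(\cdot/w_j)$. For $|z|\le\delta$, define

$$q_{j,z}(x)=\frac A{T_j}\int\chi_j(t)\,(\beta*\psi_j)(x-\gamma_z(t))\,dt.$$

The constant $A$ is fixed after the next lemma. From now on, constants are independent of $j$, $z$, $w$ and of the parameter $\theta$ introduced below. The symbol $o(1)$ refers to $w\to0$ and is uniform in $j$ and $z$.

**Lemma 2.** *The following estimates hold for every $L>0$.*

*(i) For all $x$, we have $|q_{j,z}(x)|\le CT_j^{-2}w_j^{1/2}$ and $\int_{|z|\le\delta}q_{j,z}(x)^2\,dz\le CT_j^{-4}w_j^2$. For $|x|\ge2$, we have $|q_{j,z}(x)|\le C_L(w_j/|x|)^L$.*

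*(ii) If $|x|\le1/2$ and $d$ is the distance from $x$ to $\gamma_z(\operatorname{supp}\chi_j)$, then*

$$|\nabla\bar q_{j,z}(x)|\le C_L\frac{w_j}{T_j}\Big(1+\frac d{w_j}\Big)^{-L}.$$

*(iii) There is $c_0>0$, depending only on $n$ and $\psi$, such that for $t\in I_j$, $\zeta\perp\dot\gamma_z(t)$ and $|\zeta|\le1$,*

$$\zeta\cdot\nabla\bar q_{j,z}\big(\gamma_z(t)+w_j\zeta\big)\le\frac{Aw_j}{T_j}\big(-c_0\chi_j(t)|\zeta|^2+o(1)|\zeta|\big).$$

*Proof.* (i) Write $q_{j,z}=(A/T_j)\,\psi_j*h$, where $h(x)=\int\chi_j(t)\beta(x-\gamma_z(t))\,dt$. The function $h$ is bounded by $CT_j$ and supported in $|x|\le3/2$. This gives the estimate for $|x|\ge2$.

For $|x|\le3$, put

$$f(t)=|x-\gamma_z(t)|^2-1,\qquad D(x,z)=\min_{0\le t\le\delta}\big(|f(t)|+f'(t)^2\big).$$

Then $1\le f''\le3$, and $D$ is Lipschitz in $x$. Up to a constant factor, $h(x)$ is the integral of $\chi_j$ over the interval $\{f\le0\}$. Since $\{|f|\le s\}$ has length $O(\sqrt s)$, the function $h$ is uniformly $\frac12$-Hölder.

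Where $D>0$, the zeros of $f$ in $[0,\delta]$ satisfy $|f'|\ge\sqrt D$. Implicit differentiation gives $|\nabla^2h|\le CT_j^{-1}D^{-3/2}$. Use this bound for $|v|\le cD$ and the Hölder bound otherwise. For $|x|\le2$, we obtain

$$|h(x+v)+h(x-v)-2h(x)|\le CT_j^{-1}|v|^2(|v|+D)^{-3/2}.$$

Since $\psi$ is even and has integral zero, it follows that

$$|q_{j,z}(x)|\le CT_j^{-2}w_j^2(w_j+D)^{-3/2}. \tag{8}$$

This proves the first estimate. The second follows from (8) once we know that $\{z:D(x,z)\le s\}$ has measure $O(s)$ for small $s$.

For each such $z$, there is a $t$-interval of length $\sqrt s$ on which $|f|\le4s$ and $|f'|\le4\sqrt s$. The map $(t,z)\mapsto(f,f')$ has rank two at its zeros. Indeed, the gradient of $f$ is nonzero there and has vanishing $t$-component, whereas $f''\ge1$. By compactness, the set of $(t,z)$ with $|f|\le4s$ and $|f'|\le4\sqrt s$ has measure $O(s^{3/2})$, uniformly for $|x|\le2$. Dividing by $\sqrt s$ gives the required bound.

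(ii) By (7), $\hat\beta^2=2|B|^2+2\operatorname{Re}(e^{2i|\xi|}B^2)$. For $|x|\le1$, the phases $x\cdot\xi\pm2|\xi|$ have gradient of length at least one. Integration by parts in the oscillatory term gives

$$\nabla(\beta*\beta*\psi_j)(x)=(\nabla\Psi_j)(x/w_j)+O(w_j^L)\qquad(|x|\le1), \tag{9}$$

where $\hat\Psi_j(\xi)=2w_j^{-n-1}|B(|\xi|/w_j)|^2\hat\psi(\xi)$. As $w\to0$, the functions $\Psi_j$ converge in the Schwartz space, uniformly in $j$, to the function $\Psi$ with $\hat\Psi=2|B_0|^2|\xi|^{-n-1}\hat\psi$. Integrating (9) along $\gamma_z$ proves (ii).

(iii) Put $v=\dot\gamma_z(t)$. Insert (9) and substitute $t+w_js$ for the variable of integration. Since $w_j/T_j=O(w)$, we get

$$\nabla\bar q_{j,z}\big(\gamma_z(t)+w_j\zeta\big)=\frac{Aw_j}{T_j}\Big(\chi_j(t)\int_{\mathbb R}\nabla\Psi(\zeta-sv)\,ds+o(1)\Big).$$

The scalar product of $\zeta$ with the integral equals

$$-(2\pi)^{1-n}\int_{v^\perp}\hat\Psi(\xi)\,(\xi\cdot\zeta)\sin(\xi\cdot\zeta)\,d\xi.$$

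This is at most $-c_0|\zeta|^2$, because $\hat\Psi\ge0$ is radial and $|\xi\cdot\zeta|\le3<\pi$ on its support. ∎

We now fix $A=8\sigma_0\ln(4)/c_0$.

### B.3 Many gutters with bounded amplitude

Let $0<w\le\theta<1$ and $N=\lfloor\theta w^{-\min\{2,n-1\}}\rfloor$. Then $Nw^2\le\theta$ and $Nw^{n-1}\le\theta$. Put

$$\Gamma_j=\{\gamma_z(t):t\in\operatorname{supp}\chi_j,\ |z|\le\delta\}.$$

**Lemma 3.** *For all small $\theta$, and then all small $w$, there are points $z_1,\dots,z_N$ with $|z_i|\leq\delta$, signs $\varepsilon_1,\dots,\varepsilon_N$, and smooth functions*

$$P_j=S_j-E_j,\qquad S_j=\sum_{i=1}^N\varepsilon_iq_{j,z_i},$$

*with the following properties.*

*(i) Each $\hat P_j$ vanishes on $|\xi|<1/w$, and $\sum_j\|P_j\|_\infty\le\eta$.*

*(ii) If $|x|\le1/2$ and $\operatorname{dist}(x,\Gamma_j)\ge T_j/8$, then $|\nabla\bar P_j(x)|\le C_Lw_j^L$ for every $L$.*

*(iii) Put $g_j=\nabla\bar E_j$ and $g_j^*(x)=\sup_{|v|\le2w_j}|g_j(x+v)|$. At least $N/4$ indices $i$, called good, satisfy $\varepsilon_i=1$ and*

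$$X_i:=\sum_jw_j^{-2}\int_{-2\delta}^{2\delta}g_j^*(\gamma_{z_i}(t))^2\,dt\le\sqrt\theta,\qquad Y_i:=\sum_{i'\ne i}\Big(1+\frac{|z_i-z_{i'}|}w\Big)^{-n}\le\sqrt\theta.$$

*Proof.* Choose all points and signs independently and uniformly. Pointwise,

$$\mathbb ES_j^4\le3N^2(\mathbb Eq_{j,z_1}^2)^2+N\,\mathbb Eq_{j,z_1}^4.$$

Lemma 2(i) therefore gives

$$\mathbb E\|S_j\|_4^4\le CT_j^{-8}Nw_j^2(Nw_j^2+w_j)\le CT_j^{-8}Nw_j^2\,\theta\,2^{-j}. \tag{10}$$

We truncate $S_j$ separately in narrow frequency sectors. This keeps the error from one stage away from the much narrower gutters of later stages.

Choose $O(T_j^{1-n})$ smooth, even, real multipliers $m_\nu$ that sum to one on $2\le|\xi|\le3$. Let $m_\nu$ be supported in $3/2\le|\xi|\le7/2$, in directions within $T_j/100$ of a pair of unit vectors $\pm\omega_\nu$. Choose similar multipliers $\tilde m_\nu$, equal to one on $\operatorname{supp}m_\nu$ and supported in $1\le|\xi|\le4$, with twice the aperture. Their derivatives of order $l$ may be taken to be $O(T_j^{-l})$.

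Let $\Pi_\nu$ and $\tilde\Pi_\nu$ be the operators with symbols $m_\nu(w_j\xi)$ and $\tilde m_\nu(w_j\xi)$. Their kernels have $L^1$-norm $O(T_j^{-n-1})$. Let $\operatorname{clip}_j$ denote truncation at $\pm\lambda_j$, where $\lambda_j=c_2T_j^{2n+1}$. Define

$$P_j=\sum_\nu\tilde\Pi_\nu\operatorname{clip}_j(\Pi_\nu S_j).$$

Then $\|P_j\|_\infty\le Cc_2T_j$. A small fixed $c_2$ gives (i).

We have $E_j=\sum_\nu\tilde\Pi_\nu e_\nu$ with $e_\nu=\Pi_\nu S_j-\operatorname{clip}_j(\Pi_\nu S_j)$. Consider the kernels $\Pi_\nu(\beta*\psi_j)$ and $\nabla\tilde\Pi_\nu\beta$ at points $x$ of distance at least $3T_j/100$ from $\pm\omega_\nu$. By (7), they are oscillatory integrals whose phases $x\cdot\xi\pm|\xi|$ have gradient of length at least $T_j/100$. Each integration by parts gains a factor $Cw_j/T_j^2\le Cw_j^{1/2}$. Both kernels are therefore $O(w_j^L(1+|x|)^{-L})$ at these points.

Since $N\le w_j^{-2}$, we conclude that $|\Pi_\nu S_j|\le\lambda_j$ outside the $3T_j/100$-neighborhood of $\Gamma_j\pm\omega_\nu$. So $e_\nu$ is supported in this neighborhood. It is also bounded by a fixed power of $1/w_j$. Hence $\nabla(\beta*\tilde\Pi_\nu e_\nu)=O(w_j^L)$ outside the $6T_j/100$-neighborhood of $\Gamma_j+\{0,\pm2\omega_\nu\}$. Together with Lemma 2(ii), this proves (ii).

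Next, $|e_\nu|\le(\Pi_\nu S_j)^2/\lambda_j$. Young's inequality and Plancherel's theorem give $\|E_j\|_2\le CT_j^{-5n-2}\|S_j\|_4^2$. By (7), $\|g_j\|_2^2\le Cw_j^{n-1}\|E_j\|_2^2$. With (10) and the choice of $\alpha$, we obtain

$$\mathbb E\|g_j\|_2^2\le C\theta Nw_j^{n+1}2^{-j}T_j^{-10n-12}\le C\theta Nw_j^{n+1}2^{-j/2}. \tag{11}$$

The function $g_j$ is reproduced by convolution with a fixed Schwartz function rescaled to width $w_j$. By Young's inequality, its local supremum over balls of radius $4w_j$ has $L^2$-norm at most $C\|g_j\|_2$.

For small $\theta$, the condition $Y_i\le\sqrt\theta$ forces $|z_i-z_{i'}|\ge10w$ for all $i'\ne i$. The tubes $\{\gamma_z(t):|z-z_i|<w_j,\ |t|\leq2\delta\}$ belonging to such indices are thus disjoint. Integrating the squared local supremum over them gives

$$\sum_{i:\,Y_i\le\sqrt\theta}\ \int_{-2\delta}^{2\delta} g_j^*(\gamma_{z_i}(t))^2\,dt\le Cw_j^{1-n}\|g_j\|_2^2.$$

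By (11), the sum of $X_i$ over these indices has expectation at most $C\theta N$. Also, $\mathbb EY_i\le CNw^{n-1}\le C\theta$. By Markov's inequality, the expected number of good indices is at least $N/2-C\sqrt\theta N\ge N/4$. Some realization therefore satisfies (iii). ∎

### B.4 Completion of the proof

Let $j_*$ be the first index with $T_{j_*}\le w^{n+4}$, and put $r=2^{-j_*}=w_{j_*}/w$. Then $r$ is comparable to $w^{(n+4)/\alpha}$, and in particular $r=o(T_{j_*})$. Let $t_*$ be the right endpoint of $I_{j_*}$. For each good $i$, put $x_i=\gamma_{z_i}(t_*)$.

Let $\operatorname{sat}$ be a smooth function that is the identity on $[-M_1,M_1]$ and is bounded by $M_1+\eta$. Let $\rho$ now be a real radial Schwartz function with $\hat\rho=1$ on $\mathbb B$. Define

$$Q=\operatorname{sat}\Big(\sum_{i\text{ good}}Q_r(\cdot-x_i)\Big),\qquad p=\sum_{j<j_*}P_j+Q-Q*\rho_w.$$

Since $\|Q\|_1\le CNr$, we have $\|Q*\rho_w\|_\infty\le Cw^{-n-2}r=o(1)$. So $p\in\mathcal R(M,w)$ for small $w$.

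Fix a good index $i$ and write $\gamma=\gamma_{z_i}$. A point $x$ within distance $w$ of $\gamma([0,\delta])$ has distance between $w$ and $1$ from every other trap center. The unit sphere around $x$ therefore meets each of the other shells in area $O(r/w)$. By (1),

$$\nabla\big(\beta*(Q-Q*\rho_w)\big)(x)=\nabla\bar Q_r(x-x_i)+O(w^{-n-2}r). \tag{12}$$

By the choice of $j_*$, we have $w^{-n-2}r\le w\,w_j/T_j$ for all $j\le j_*$.

Now let $x=\gamma(t)+w_j\zeta$, where $j\le j_*$, $t\in I_j$, $t\le t_*-Rr$, $\zeta\perp\dot\gamma(t)$ and $|\zeta|\le1$. We estimate the contributions to $\nabla\bar p(x)$.

- The vector $x-x_i$ has length between $Rr/2$ and $\kappa$, and direction $-e_1+O(\delta)+o(1)$. So $\nabla\bar Q_r(x-x_i)=0$ by Lemma 1(i).
- For $j'\ne j$, we have $\operatorname{dist}(x,\Gamma_{j'})\ge T_{j'}/8$. By Lemma 3(ii), these stages contribute $O(w^L)$ in total. For large $L$, this is $O(w\,w_{j_*})$.
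- By Lemma 2(ii), the other gutters of stage $j$ contribute $O(Y_iw_j/T_j)$.

It follows that

$$\nabla\bar p(x)=\nabla\bar q_{j,z_i}(x)-g_j(x)+O\big((\sqrt\theta+w)w_j/T_j\big), \tag{13}$$

where the first two terms are absent for $j=j_*$.

Moreover, $|g_j(x)|\le g_j^*(\gamma(t'))$ whenever $|t'-t|\le w_j$. Hence $|g_j(x)|^2\le w_jX_i$, and all terms in (13) are $o(1)$. Along a solution of (2) in this region, the coordinate $t$ therefore increases at a rate between $\sigma_0/2$ and $2\sigma_0$. We use $t$ as the independent variable.

Put $Z=|\zeta|$. Since $F(\gamma(t))$ is tangent to $\gamma$, Lemma 2(iii) and (13) give, for almost every $t\in I_j$ and as long as $Z\le1$,

$$\frac{dZ}{dt}\le C_0Z-\frac{c_0A}{2\sigma_0T_j}\chi_j(t)Z+b_j(t),\qquad \int_{I_j}b_j\le C\theta^{1/4}+o(1).$$

Here $b_j\ge0$, the constant $C_0$ depends only on $F$, and the middle term is absent for $j=j_*$. The contribution of $g_j$ to $\int b_j$ is bounded by $C\sqrt{X_i}$, by the Cauchy–Schwarz inequality.

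We may assume that $e^{C_0\delta}\le3/2$. Fix $\theta$ so small that $\int b_j\le1/24$ for all small $w$. By the choice of $A$, the middle term contracts by the factor $1/4$ over $I_j$. If a solution enters stage $j<j_*$ with $Z\le1/2$, Gronwall's inequality gives

$$Z\le\tfrac32\big(\tfrac12+\tfrac1{24}\big)<1\ \text{ throughout},\qquad Z\le\tfrac32\big(\tfrac18+\tfrac1{24}\big)=\tfrac14\ \text{ at the exit}.$$

Since $w_{j+1}=w_j/2$, the solution enters the next stage with $Z\le1/2$. The first of the two bounds also holds in stage $j_*$.

By induction, every solution starting with $0\le t\le T_0/4$ and $Z\le1/2$ reaches $t=t_*-Rr$ at distance at most $w_{j_*}=wr$ from $\gamma$. It is then within $\kappa r$ of $x_i-Rre_1$. On $x_i+2Rr\mathbb B$, the vector field of (2) equals

$$\sigma_0e_1+\nabla\bar Q_r(\cdot-x_i)+O(\delta)+o(1),$$

by (12) and Lemma 3(ii). By Lemma 1(ii), the solution stays in this ball forever. Its initial state is therefore lost.

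These initial states fill a volume of at least $cw^{n-1}$ for each good index, and the sets for different good indices are disjoint. Thus

$$\operatorname{vol}\mathcal L(p)\ge cNw^{n-1}/4\ge c'w^{\max\{n-3,0\}}.$$

This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

Scale to $a=M=1$, and assume $\varepsilon\le1/100$. Put

$$\ell=\varepsilon/2,\qquad \Theta=\arcsin(1/4),\qquad \tau=\tan\Theta,\qquad e(\phi)=(\cos\phi,\sin\phi).$$

We build a grid of jagged walls that no solution can cross. Here $N$ is a large integer, and $o(1)$ refers to $N\to\infty$.

### C.1 One wall

Start with $f=0$ on $\mathbb R$ and a partition into intervals of length $\ell/N$. Call an interval *unfinished* if the slope of $f$ on it is $l\tau/N$ with $|l|<N$. In each step, add on every unfinished interval a tent with slopes $\pm\tau/N$ that vanishes at the endpoints. Then replace the interval by its two halves.

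At a random point, the index $l$ performs a simple random walk absorbed at $\pm N$. After finitely many steps, the unfinished intervals therefore fill at most the fraction $1/N$ of each initial interval. Stop there, and let $\kappa$ be the shortest interval length divided by $N$. On the unfinished intervals, replace $f$ by a zigzag with slopes $\pm\tau$, the same end values, and deviation at most $\kappa$. Do this periodically.

The resulting function $f$ is $\ell$-periodic and piecewise affine with slopes $\pm\tau$, and $\|f\|_\infty=O(1/N)$. The heights of successive tents form a geometric series. So every interval $I$ that occurred with slope $s$ satisfies

$$|f(t')-f(t)-s(t'-t)|\le3|I|/N\qquad(t,t'\in I). \tag{14}$$

Let $\mathcal I_l$ be the family of maximal intervals that occurred with slope $l\tau/N$. Its members do not overlap.

The *wall* is the curve $z(t)=(-f(t),t)$. Call $(t,\theta)$ *admissible* if one of the following holds:

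- $t$ lies in a closed piece of slope $\tau$, and $0\le\theta\le\Theta$;
- $t$ lies in a closed piece of slope $-\tau$, and $-\Theta\le\theta\le0$.

A walk from $0$ to $\pm N$ visits all integers in between. For admissible $(t,\theta)$, the point $t$ thus lies either in a final unfinished interval or in some $I\in\mathcal I_l$ with

$$|\tan\theta-l\tau/N|\le1/N. \tag{15}$$

Let $A_0^\pm$ be the closed set of all points $z(t)\pm e(\theta)$ with $(t,\theta)$ admissible. Let $A^\pm$ be its open $\kappa$-neighborhood. A unit circle centered on the wall has an arc of length $\Theta$ in each of these sets. Other circles hardly meet them.

**Lemma 4.** *For every $\delta>0$, the measure of $\{\phi:x+e(\phi)\in A^+\cup A^-\}$ is $o(1)$, uniformly for $|x_1|\ge\delta$.*

*Proof.* Write $x+e(\phi)=z+v$, where $|z-z(t)|<\kappa$, $v=\pm e(\theta)$, and $(t,\theta)$ is admissible. Then $\delta/2\le|z-x|\le2$ for large $N$. Fix a small $\eta>0$.

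Suppose first that $|z-x|>2-\eta$. Then $|e(\phi)+v|^2=4-|z-x|^2\le4\eta$. Since $x+2e(\phi)=z+v+e(\phi)$, we get $x_1+2\cos\phi=O(\sqrt\eta+1/N)$. These angles have measure $O(\eta^{1/4})+o(1)$.

For the remaining angles, $\phi=\Phi(z)$ modulo $2\pi$, where $\Phi$ is one of the two maps

$$\Phi(z)=\arg(z-x)\pm\arccos(|z-x|/2).$$

Fix one of them. On $\delta/4\le|z-x|\le2-\eta/2$, its first two derivatives are bounded in terms of $\delta$ and $\eta$. Constants may now depend on these two numbers. Differentiating $|x+e(\Phi(z))-z|^2=1$ gives

$$\big(v\cdot e'(\phi)\big)\nabla\Phi(z)=v.$$

So $\nabla\Phi(z)$ is parallel to $e(\theta)$ and has length at least one.

Only intervals contained in $[x_2-3,x_2+3]$ matter. The unfinished ones have total length $O(1/N)$, and they account for angles of measure $O(1/N)$.

Call $I\in\mathcal I_l$ *relevant* if it contains the parameter $t$ of a remaining angle for which (15) holds. Let $z'$ be in the $\kappa$-neighborhood of $z(I)$. By (14) and (15), $(z'-z)\cdot e(\theta)=O(|I|/N)$. Taylor's formula gives

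$$\Phi(z')-\Phi(z)=O(|I|/N+|I|^2)=O(|I|/N).$$

Hence $I$ accounts for angles of measure $O(|I|/N)$.

For every $t'$ in a relevant $I\in\mathcal I_l$, the direction of $\nabla\Phi(z(t'))$ is within $O(1/N)$ of $\pm e(\arctan(l\tau/N))$. A given $t'$ can thus lie in relevant intervals for only $O(1)$ values of $l$. The relevant intervals consequently have total length $O(1)$, counted with multiplicity. So all remaining angles have measure $O(1/N)$. Let $N\to\infty$, and then $\eta\to0$. ∎

### C.2 A grid of walls

Translate the wall and its sets by $(\ell/4+i\ell)e_1$ for $i\in\mathbb Z$. Then rotate this family about the origin by all multiples of $\pi/2$. The resulting configuration is $\ell\mathbb Z^2$-periodic. The base lines of neighboring parallel walls are $\ell/2$ apart, and their orientations alternate.

Choose smooth periodic functions $\chi^\pm$ with values in $[0,1]$, equal to one on all copies of $A_0^\pm$ and supported in the union of the copies of $A^\pm$. Put

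$$q=\chi^--\chi^+,\qquad p=0.99\,q.$$

A unit circle meets the sets of a bounded number of walls, independently of $N$. By Lemma 4, a circle whose center is at distance at least $\delta$ from all base lines meets $\operatorname{supp}p$ in length $o(1)$. Integrate over centers in a period cell and use Fubini's theorem. This shows that the support has density at most $C\delta/\ell+o(1)$.

For small $\delta$ and large $N$, the density is at most $\varepsilon$. The mean of $p$ then has modulus at most $1/100$, and all nonzero frequencies of $p$ have length at least $2\pi/\ell$. This proves (a).

For (b), let $x$ lie on a wall, and use the coordinates of Section C.1 for that wall. Suppose that $x$ lies on a closed piece of slope $\tau$. The other case is symmetric.

Take $\delta<\ell/4$. By Lemma 4, the walls whose base lines are at distance at least $\delta$ from $x$ affect only angles of measure $o(1)$. This leaves the wall through $x$ and at most one perpendicular wall. The sets $A^\pm$ lie in the strips

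$$\cos\Theta-o(1)\le\pm x_1\le1+o(1).$$

Outside a set of angles of measure $O(\delta)+o(1)$, the function $q(x+e(\phi))$ therefore has the following properties.

- It equals $-1$ on $[0,\Theta]$ and is nonpositive on $[-\Theta,0]$.
- It equals $1$ on $[\pi,\pi+\Theta]$ and is nonnegative on $[\pi-\Theta,\pi]$.
- It has modulus at most one where $|\phi\pm\pi/2|\le\Theta$.
- It vanishes elsewhere.

By (1),

$$\pi\,\nabla\bar q(x)\cdot e(\Theta)\le-2\sin\Theta+4\sin^2\Theta+O(\delta)+o(1)=-\tfrac14+O(\delta)+o(1).$$

Since $0.99/(4\pi)>1/13$, we may fix $\delta$ and then $N$ so that $\nabla\bar p(x)\cdot e(\Theta)<-1/13$ at all such points.

The vector $e(\Theta)$ is the outward unit normal of $\{x_1+f(x_2)<0\}$ on the piece considered. Wherever $|F|\le1/13$, the vector field of (2) thus points strictly into this region. At a corner of the wall, this holds for both adjacent normals. No solution can therefore reach the wall from inside the region at such a point.

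Given $x_0$, choose in each of the four coordinate directions a wall whose outward side faces away from $x_0$ and whose base line is at distance between $\ell/4$ and $5\ell/4$. These four walls enclose a cell that contains $x_0$ and lies in $x_0+\varepsilon\mathbb B$. Under the hypothesis of (b), the solution from $x_0$ cannot leave this cell. ∎
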